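\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb E}
\newcommand{\calS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Regret for Reinforcement Learning with Teams of Advisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reinforcement Learning with Teams of Advisors}
\institute{}
\maketitle

\begin{abstract}
An agent that receives $m$ policies as advice may find that none of them solves its task, although a few of them would if each were used in the right place. We study regret relative to the average reward that a team of $k$ advisors can guarantee by handing control to one another. Learning takes place on one trajectory of length $T$. The team has span at most $H$, and nothing is assumed about the other advisors. We prove that the minimax regret is, up to logarithmic factors,
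\[
\min\big\{\,T,\ (mH^2T^2)^{1/3},\ \sqrt{HmkT}\,\big\},
\]
with no dependence on the number of states or actions. Treating every team as a separate policy would instead cost a factor exponential in $k$. We also determine the optimal trade-off between the regret to a single advisor and the regret to a team. One deterministic algorithm attains it without knowing $k$ or $H$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often starts with a stock of policies, taken from earlier tasks or supplied by experts. Such policies tend to be specialists. A robot may own several controllers for walking, several for climbing stairs and several for opening doors, and in a new building it needs one of each. A service system may have rules for light load, for heavy load and for recovery after a failure. The agent knows where each policy may be started. It does not know which policies work, nor which of them leave it in a position from which the others can continue. In this paper we ask what it costs to find out.

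Azar, Lazaric and Brunskill~\cite{azar} treated the case where one policy suffices. Their RLPA algorithm competes with the best of $m$ policies on a single trajectory. Given a bound $H$ on the bias span of that policy alone, its regret is $\tO(H\sqrt{mT})$, however large the state space. To combine $k$ policies, one could give RLPA all the roughly $m^k$ priority lists of length $k$, at a cost exponential in $k$. One could also treat the policies as options and learn the resulting semi-Markov decision process~\cite{fruit}, at a cost that grows with the number of states where options start and end. Neither route lets an agent combine many policies in a large domain.

We show that this can be done, and we find the optimal regret. The benchmark is the average reward that a team guarantees regardless of where, within its domain, each member takes over. It includes the benchmark of~\cite{azar} when $k=1$, and the optimal average reward when the advisors are the state--action pairs. Our results are as follows.
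\begin{itemize}
\item The minimax regret is $\min\{T,(mH^2T^2)^{1/3},\sqrt{HmkT}\}$ up to logarithmic factors (Cor.~\ref{cor:minimax}). In the long run, combining $k$ advisors costs $\sqrt k$ times as much as selecting one.
\item An agent willing to lose about $D$ relative to a safe advisor can come within $\min\{1,H\sqrt{m/D},Hmk/D\}$ per step of any team, and no closer in general (Thms.~\ref{thm:upper} and~\ref{thm:lower}). It need not know $k$ or $H$.
\item These guarantees can be kept together with $\sqrt T$ regret to the optimal policy (Cor.~\ref{cor:generic}). This addresses a question left open in~\cite{azar}.
\end{itemize}
Some restriction on the benchmark is unavoidable: competing with the actual average reward of every team takes time exponential in $k$ (Prop.~\ref{prop:tree}).

\section{Preliminaries}

Let $M=\langle\calS,\A,P,r\rangle$ be a Markov decision process (MDP) with a countable state space and random rewards in $[0,1]$. The agent does not know $P$ or $r$, and it acts for $T$ steps without resets. We write $r_t$ for the reward of step $t$ and $s_t$ for the state after it. Conditions on states are imposed only on states that can be reached from $s_0$. Logarithms are natural.

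The agent has $m\ge2$ \emph{advisors}, which are options in the sense of~\cite{sutton}. Advisor $i$ has a policy $\pi_i$, a \emph{domain} $I_i\subseteq\calS$ and an \emph{exit set} $E_i\subseteq\calS$. It can be \emph{called} at any state of $I_i$. It then follows $\pi_i$ until a step leads into $E_i$, which may never happen. Let $\bar I_i$ be the set of states where $i$ can be in control, that is, $I_i$ together with the states outside $E_i$ that a call to $i$ can visit. The advisors available at $s$ form the set $U(s)=\{i:s\in I_i\}$. A \emph{team} is a set $K$ of advisors whose domains cover $\calS$.

\begin{definition}\label{def:cert}
Let $1\le k\le m$ and $H\ge1$. A gain $\mu\in[0,1]$ is \emph{$(k,H)$-certified} if there are a team $K$ with $|K|\le k$, numbers $c_i\in[0,H]$ and functions $\lambda_i:\bar I_i\to[0,H]$ such that, for every $i\in K$,
\begin{align}
\lambda_i(s)&\ge c_i &&\text{for } s\in I_i,\label{eq:entry}\\
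\lambda_i(s)+\mu&\le\E\big[r(s,\pi_i(s))+\widetilde\lambda_i(s')\big] &&\text{for } s\in\bar I_i.\label{eq:bellman}
\end{align}
Here $s'$ is the next state, $h(s)=\max_{j\in K\cap U(s)}c_j$, and $\widetilde\lambda_i$ equals $h$ on $E_i$ and $\lambda_i$ outside $E_i$.
\end{definition}

Thus $c_i$ is a lower bound on the value of handing control to $i$, and $\lambda_i$ acts as a bias function while $i$ is in control. The agent knows none of $K,\mu,c_i,\lambda_i$, and the functions $\lambda_i$ belong to no prescribed class. In the setting of~\cite{azar} we have $I_i=\calS$ and $E_i=\emptyset$. If the best policy is unichain with bias span at most $H$, its average reward is $(1,H)$-certified: take $c_i=0$ and shift the bias into $[0,H]$.

The definition has a direct operational meaning. A \emph{schedule} for $K$ assigns to each state $s$ a member $\sigma(s)\in K\cap U(s)$. Consider a game that starts with a member $i$ in control at a state of $\bar I_i$. Whenever a call ends at $s'$, an opponent moves the agent to any state of $I_{\sigma(s')}$, and $\sigma(s')$ is called there. The opponent also chooses a bounded stopping time $\tau\ge0$.

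\begin{proposition}\label{prop:game}
A gain $\mu$ is $(k,H)$-certified if and only if some team of at most $k$ advisors has a schedule with $\E\sum_{t\le\tau}(r_t-\mu)\ge-H$ for every start and every opponent.
\end{proposition}
\begin{proof}
Given a certificate, let $\sigma(s)$ attain $h(s)$. By~\eqref{eq:entry} and~\eqref{eq:bellman}, the sum of the terms $r_t-\mu$ so far, plus the current value of $\lambda_i$ for the member in control, is a submartingale. Optional stopping gives the bound.

Conversely, discard members with empty domains. Let $\lambda_i(s)$ be $H$ plus the infimum of $\E\sum_{t\le\tau}(r_t-\mu)$ over opponents, starting from $(i,s)$. It lies in $[0,H]$ because $\tau=0$ is allowed. Put $c_i=\inf_{I_i}\lambda_i$. The opponent may let one step pass and then play almost optimally. This gives~\eqref{eq:bellman} with $c_{\sigma(s')}$ in place of $h(s')$, and $c_{\sigma(s')}\le h(s')$. \qed
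\end{proof}

The opponent only serves to describe the benchmark; the agent itself acts in $M$. Its regret relative to a certified gain $\mu$ is
\[
\Delta=T\mu-\sum\nolimits_{t=1}^T r_t .
\]
For $D>0$ define
\begin{equation}\label{eq:rates}
\eps(D)=\min\Big\{1,\,H\sqrt{\frac mD},\,\frac{Hmk}{D}\Big\},\quad
\rho=\min\big\{T,\,(mH^2T^2)^{1/3},\,\sqrt{HmkT}\big\}.
\end{equation}
The function $\eps$ is non-increasing, and comparing the three terms shows that $T\eps(\rho)=\rho$.

We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

\section{Algorithm}

Our algorithm, Reinforcement Learning with Team Advice (RLTA), takes the horizon $T$, a confidence $\delta\in(0,1)$ and a budget $D\in[1,T]$. Put $\ell=\log(4mT/\delta)$, so that $\ell\ge2$. RLTA has two layers. A \emph{routine} is given a target $\theta\le1$ and tries to keep its \emph{deficit} small, where the deficit is the sum of $\theta-r_t$ over the steps it has taken. An outer loop searches for the right target.

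\paragraph{Prices and profits.}
Our two routines have a parameter $H\ge1$ and an integer parameter $L$ with $4H\le L\le T$. Put
\[
\eta=H/L,\qquad B=4\ell L\ \ge\ 8L .
\]
Both keep \emph{prices} $p\in[0,2H]^m$, and we write $p(s)=\max_{i\in U(s)}p_i$. To \emph{make a call} at $s$, a routine calls an available advisor of highest price, and cuts it off after $L$ steps if it has not exited. If the call lasts $\tau$ steps, earns $R$ in total and ends at $s'$, its \emph{profit} is
\begin{equation}\label{eq:profit}
X=R-\theta\tau+p(s')-p(s).
\end{equation}
The profit is added to an account $Z_i$ of the advisor that was called. The account is \emph{overdrawn} when $Z_i<-B$. For $\theta\in[0,1]$ we have $|X|\le L+2H\le\frac32L$.

The first routine, \textsc{Descent}, starts with all prices at $2H$ and all accounts at $0$, and makes calls. When account $i$ is overdrawn, it replaces $p_i$ by $\max\{p_i-\eta,0\}$ and resets $Z_i$ to $0$.

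The second routine, \textsc{Market} (Alg.~\ref{alg:market}), avoids these many small steps. Let $\F$ be the set of vectors in $\{0,\eta,2\eta,\dots,2H\}^m$ with at most $k$ nonzero entries. Each $f\in\F$ is a guess at a team and the values of its members. We say that $f$ \emph{backs} $i$ at prices $p$ if $f_i-p_i\ge f_j-p_j$ for all $j$. Each guess has a wealth $w_f$, and $W$ is the total wealth. Prices $p$ and stakes $x_{f,i}\ge0$ \emph{clear the market} if
\begin{equation}\label{eq:clear}
\sum_i x_{f,i}=w_f,\qquad\sum_f x_{f,i}=\frac Wm,\qquad x_{f,i}>0\ \Rightarrow\ f\text{ backs } i .
\end{equation}
Every advisor then carries the same total stake. A deficit therefore reduces total wealth no matter which advisors caused it. We will see that a correct guess keeps its wealth, and this limits the deficit.

\begin{algorithm}[t]
\caption{\textsc{Market} with target $\theta$ and parameters $H,L,k$}\label{alg:market}
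\begin{algorithmic}[1]
\State Set $w_f=1$ for all $f\in\F$
\Loop\ \textit{(episode)}
\State Find $p\in[0,2H]^m$ and $x$ satisfying~\eqref{eq:clear}, and set all $Z_i=0$
\State Make calls until some account $i^\circ$ is overdrawn
\State Set $w_f=\sum_{i\ne i^\circ}x_{f,i}\,\big(1+Z_i/(2B)\big)$ for all $f\in\F$
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{The outer loop.}
RLTA (Alg.~\ref{alg:rlta}) uses a list of routines. For all $H,k\in\{1,2,4,\dots\}$ with $k<2m$, the list contains \textsc{Market} with $L=\lfloor D/(mk)\rfloor$, provided $L\ge4H$. For all such $H$ it also contains \textsc{Descent} with $L=\lfloor\sqrt{D/m}\rfloor$, provided $L\ge4H$. The list has $J=O(\ell^2)$ entries. If it is empty, the agent acts arbitrarily.

\begin{algorithm}[t]
\caption{Reinforcement Learning with Team Advice (RLTA)}\label{alg:rlta}
\begin{algorithmic}[1]
\State Set $\bar D=20\ell^2D$, $G=J(\bar D+1)$, $u=1$, $z=1/2$
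\While{fewer than $T$ steps have been taken} \textit{(trial)}
\State Set $\theta=u-z$
\State Run the routines in order with target $\theta$, each from scratch. Drop a routine as soon as its deficit exceeds $\bar D$. Stop after $\lceil2G/z\rceil$ steps in total, or when all routines have been dropped.
\If{all routines were dropped} \textit{(failure)}
\State $u=\theta$, $z=2z$
\Else\ \textit{(success)}
\State $z=z/2$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

A failed trial is evidence that the target was too high. A successful trial gives no lasting assurance, since an advisor outside the team may do well for a long time and then stop doing so. For this reason RLTA keeps only an upper estimate $u$ and a step size $z$.

\section{Regret Analysis}

We first show that both routines can sustain any target slightly below a certified gain, and that the search for the target is cheap. The two main theorems follow.

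Fix a $(k,H)$-certified gain $\mu$ with its certificate, and a routine with the same $H$ and $k$. A direct use of Azuma's inequality would charge a variance of $H^2$ per step. We reduce this to $H$ by rescaling values with the increasing function
\[
\psi(y)=-L\log(1-y/L),\qquad 0\le y\le H .
\]
Since $L\ge4H$, we have $0\le\psi(y)\le\frac43y$.

\begin{lemma}\label{lem:exp}
Let $y\in[0,H]$, and let $r\in[0,1]$ and $Y\in[0,H]$ be random variables with $\E[r+Y]\ge\mu+y$. Then
\[
\E\exp\Big(-\frac{r-(\mu-2\eta)+\psi(Y)-\psi(y)}L\Big)\le1 .
\]
\end{lemma}
\begin{proof}
We have $e^{-\psi(Y)/L}=1-Y/L$ and $e^{-r/L}\le1-r/L+1/(2L^2)$. Hence
\[
\E\, e^{-(r+\psi(Y))/L}\le1-\frac{\E[r+Y]}L+\frac{H+1/2}{L^2}\le1-\frac yL-\frac\mu L+\frac{3\eta}{2L}.
\]
Divide by $e^{-\psi(y)/L}=1-y/L$, which lies in $[\frac34,1]$. The result is at most $1-(\mu-2\eta)/L\le e^{-(\mu-2\eta)/L}$. \qed
\end{proof}

The correct guess $f^+$ is defined by $f^+_i=\eta\,(1+\lfloor\psi(c_i)/\eta\rfloor)$ for $i\in K$ and $f_i^+=0$ otherwise. Then $f^+\in\F$, and
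\begin{equation}\label{eq:round}
\psi(c_i)<f_i^+\le\psi(c_i)+\eta\qquad\text{for } i\in K .
\end{equation}
The next lemma says that an advisor backed by $f^+$ does not lose money on average, however wrong the prices are.

\begin{lemma}\label{lem:call}
Let $0\le\theta\le\mu-6\eta$. Suppose a routine calls an advisor $i$ that $f^+$ backs at the current prices. Then, conditionally on the past,
\[
\E\,e^{-X/L}\le1,\qquad\text{and}\qquad\E\,(1+\beta X)^{-1}\le1\quad\text{for } 0\le\beta\le\frac1{8L}.
\]
\end{lemma}
\begin{proof}
Let the call start at $s$, and take $j\in K\cap U(s)$. Since $p_i\ge p_j$ and $f^+$ backs $i$, we have $f_i^+\ge f_j^+>0$. So $i\in K$.

Let $Y_0=\lambda_i(s)$, and let $Y_t$ be the value of $\widetilde\lambda_i$ after step $t$ of the call. By~\eqref{eq:bellman}, Lem.~\ref{lem:exp} applies to each step. Optional stopping at $\tau\le L$ gives $\E\,e^{-X'/L}\le1$, where
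\[
X'=R-(\mu-2\eta)\tau+\psi(Y_\tau)-\psi(Y_0).
\]
To obtain $X\ge X'$, and hence the first claim, it suffices to show that
\begin{equation}\label{eq:compare}
\psi(Y_\tau)-\psi(Y_0)\le p(s')-p(s)+4\eta\tau .
\end{equation}
If the advisor exits, then $Y_\tau=c_j$ for some $j\in K\cap U(s')$, and $Y_0\ge c_i$ by~\eqref{eq:entry}. By~\eqref{eq:round} and the definition of backing,
\[
\psi(Y_\tau)-\psi(Y_0)\le f_j^+-f_i^++\eta\le p_j-p_i+\eta\le p(s')-p(s)+\eta .
\]
If it is cut off, then $4\eta\tau=4H$. The left side of~\eqref{eq:compare} is at most $2H$ and $p(s')-p(s)\ge-2H$, so~\eqref{eq:compare} holds again.

For the second claim, use $e^{-y}\ge(1-y/2)^2$ for $y\le2$ in the first. This gives $\E X\ge\E X^2/(4L)$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, and $|\beta X|\le3/16$, we get
$\E(1+\beta X)^{-1}\le1-\beta\big(\frac1{4L}-2\beta\big)\E X^2\le1$. \qed
\end{proof}

\begin{lemma}\label{lem:descent}
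Let $0\le\theta\le\mu-6\eta$. From any state, with probability at least $1-\delta/T$, the deficit of \textsc{Descent} is always at most $12\ell mL^2$.
\end{lemma}
\begin{proof}
Say that a call to $i$ is critical if it is made when $p\ge f^+$ coordinatewise and $p_i=f_i^+$. In this case $f^+$ backs $i$. By Lem.~\ref{lem:call} and Ville's inequality, the total profit of the critical calls to $i$ ever falls below $-B$ with probability at most $e^{-B/L}$. So with probability at least $1-me^{-4\ell}\ge1-\delta/T$ this happens for no $i$.

On this event $p\ge f^+$ holds forever, by induction over calls. Indeed, once $p_i$ has reached $f_i^+$, the account $Z_i$ is the total profit of the critical calls to $i$, and it is never overdrawn. Each account is therefore reset at most $2L$ times. An account is never below $-B-\frac32L$, so the total profit of all calls is at least $-m(2L+1)(B+\frac32L)$.

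The terms $p(s')-p(s)$ in~\eqref{eq:profit} telescope, apart from at most $\eta$ for each price change. Their sum is at most $2H+2Hm$. An unfinished call adds at most $L$ to the deficit. Using $L\ge4H\ge4$ and $B\ge8L$, the deficit is at most
\[
m(2L+1)(B+\tfrac32L)+2H(m+1)+L\le3mLB=12\ell mL^2 .\tag*{\qed}
\]
\end{proof}

\begin{lemma}\label{lem:market}
\textsc{Market} is well defined. Let $0\le\theta\le\mu-6\eta$. From any state, with probability at least $1-\delta/T$, its deficit is at most $20\ell^2mkL$ throughout its first $T$ steps.
\end{lemma}
\begin{proof}
\emph{The market clears.} Suppose $w\ge0$ and $W>0$. Maximize $\sum_{f,i}x_{f,i}f_i$ over $x\ge0$ subject to the two equalities in~\eqref{eq:clear}. This linear program is feasible and bounded. An optimal dual solution $(y,p)$ satisfies $y_f+p_i\ge f_i$, with equality whenever $x_{f,i}>0$. This is the third condition of~\eqref{eq:clear}. Every $i$ is backed by some $f$, so $p_i-p_j\le f_i-f_j\le2H$ for all $j$, and a common shift puts $p$ in $[0,2H]^m$. All factors in Line~5 are at least $1/2$ and $m\ge2$, so the conditions $w\ge0$ and $W>0$ persist.

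\emph{The correct guess survives.} If $x_{f^+,i}>0$ in an episode, then $e^{-Z_i/L}$ is a supermartingale during that episode by Lem.~\ref{lem:call}. So, except with probability $mTe^{-4\ell}\le\delta/(2T)$, the guess $f^+$ has no stake in the overdrawn advisor in any of the first $T$ episodes.

Consider $V=\sum_ix_{f^+,i}(1+Z_i/(2B))$. It equals $w_{f^+}$ at the start of an episode. On the event just described, it equals the updated $w_{f^+}$ at the end. A call to $i$ multiplies $V$ by $1+\beta X$, where $\beta=x_{f^+,i}/(2BV)$, and $\beta=0$ if $x_{f^+,i}=0$. Before the call no account is overdrawn, so $V\ge x_{f^+,i}/2$ and $\beta\le1/B\le1/(8L)$. By Lem.~\ref{lem:call}, the product of $(1+\beta X)^{-1}$ over all calls is a nonnegative supermartingale. It stays below $2T/\delta$ except with probability $\delta/(2T)$. Hence, with probability at least $1-\delta/T$,
\begin{equation}\label{eq:survive}
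W\ge w_{f^+}\ge\delta/(2T)\qquad\text{after each of the first $T$ episodes.}
\end{equation}

\emph{A deficit reduces wealth.} Consider a completed episode with deficit $d$, which may be negative. Prices are fixed in the episode, so~\eqref{eq:profit} telescopes and $\sum_iZ_i\le2H-d$. Also $Z_{i^\circ}\ge-B-\frac32L$. Therefore $\sum_{i\ne i^\circ}Z_i\le B+2L-d\le2B-d$. By~\eqref{eq:clear}, the new total wealth is
\[
\frac Wm\sum_{i\ne i^\circ}\Big(1+\frac{Z_i}{2B}\Big)\le W\Big(1-\frac d{2Bm}\Big)\le We^{-d/(2Bm)} .
\]
The initial wealth is $|\F|\le(2Lm+1)^k\le e^{k\ell}$. By~\eqref{eq:survive}, the completed episodes have total deficit at most $2Bm(k+1)\ell$. In an unfinished episode no account is overdrawn, so its deficit is at most $mB+2H+L\le2mB$. The sum is at most $5Bmk\ell=20\ell^2mkL$. \qed
\end{proof}

The last lemma concerns the outer loop and holds for any list of routines.

\begin{lemma}\label{lem:search}
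Let $\mu'\le1$. Suppose that some routine in the list, started at any state with any target in $(0,\mu']$, keeps its deficit at most $\bar D$ for $T$ steps with probability at least $1-\delta/T$. Then with probability at least $1-\delta$,
\[
T\mu'-\sum\nolimits_{t=1}^Tr_t\le5G\,(2+6\log T).
\]
\end{lemma}
\begin{proof}
We may assume $\mu'\ge0$. A trial with $\theta\le0$ cannot fail, and there are at most $T$ trials. So with probability at least $1-\delta$ every failed trial has $\theta>\mu'$. Work on this event and put $y=u-\mu'$. A failure requires $z<y$, so $y\ge0$ throughout. A failure leaves $y+z$ unchanged and a success decreases it. Hence $y+z\le3/2$.

The deficit of a trial is at most $G$. A trial of length $n$ thus adds at most $n(z-y)+G$ to the left side of the claim. There are four cases.
\begin{itemize}
\item A failure adds at most $G$. Let there be $n_1$ of these.
\item A success with $z\le y/2$ adds at most $-nz+G\le-G$. Let there be $n_2$.
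\item A success with $z>y/2$ adds at most $nz+G\le4G$. Let there be $n_3$.
\item A last trial cut short by the horizon also adds at most $4G$.
\end{itemize}
After the completed trials, $z=2^{n_1-n_2-n_3-1}\le3/2$, so $n_1\le n_2+n_3+1$. The total is therefore at most $5G(n_3+1)$. Each success of the third kind multiplies $y+z$ by at most $5/6$. Any success requires $z\ge2G/T\ge2/T$. So $(6/5)^{n_3-1}\le T$, which gives $n_3\le1+6\log T$. \qed
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Run RLTA with any budget $D\in[1,T]$. For every $k$ and $H$ and every $(k,H)$-certified gain, with probability at least $1-\delta$,
\[
\Delta\le48\,T\eps(D)+O(\ell^5D),
\]
where the implied constant is absolute. In particular, $D=\rho$ gives $\Delta=O(\ell^5\rho)$.
\end{theorem}
\begin{proof}
Since $\Delta\le T$, we may assume $\eps(D)\le1/16$. Round $k$ and $H$ up to powers of two $k'<2k$ and $H'<2H$. The certificate remains valid for these larger values.

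Suppose $\eps(D)=Hmk/D$. Then $D/(mk')\ge4H'$, so the list contains \textsc{Market} with parameters $H',k'$. Its value of $\eta$ is at most $2H'mk'/D\le8\eps(D)$, and the bound of Lem.~\ref{lem:market} is at most $\bar D$.

Otherwise $\eps(D)=H\sqrt{m/D}$. Then $\sqrt{D/m}\ge4H'$, so the list contains \textsc{Descent} with parameter $H'$. Its value of $\eta$ is at most $4\eps(D)$, and the bound of Lem.~\ref{lem:descent} is at most $\bar D$.

In both cases Lem.~\ref{lem:search} applies with $\mu'=\mu-48\eps(D)$, and $G=O(\ell^4D)$. \qed
\end{proof}

For $k=1$ and known $H$ the regret is $\tO(\sqrt{HmT})$, which improves the bound of RLPA by $\sqrt H$. With no prior knowledge, the budget $D=\min\{T,\sqrt{mT}\}$ gives $\tO(Hk\sqrt{mT})$ against every team.

Azar et al.~\cite{azar} ask whether small regret to the advice can be combined with the guarantee of a generic algorithm, in case the advice is poor. It suffices to append the generic algorithm to the list, as a routine that ignores its target.

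\begin{corollary}\label{cor:generic}
Let $\mu^*$ be the optimal average reward. Suppose that an algorithm, started at any state, satisfies $n\mu^*-\sum_{t\le n}r_t\le\sqrt{\kappa n}$ for all $n\le T$ with probability at least $1-\delta/T$. If it is appended to the list, then Thm.~\ref{thm:upper} still holds, and with probability at least $1-\delta$,
\[
T\mu^*-\sum\nolimits_{t=1}^Tr_t\le\frac{\kappa T}{4D}+O(\ell^5D).
\]
\end{corollary}
\begin{proof}
For $\theta\le\mu^*-\kappa/(4D)$, the deficit after $n$ steps is at most $\sqrt{\kappa n}-\kappa n/(4D)\le D$. Apply Lem.~\ref{lem:search}. In the proof of Thm.~\ref{thm:upper}, only $J$ changes, by one. \qed
\end{proof}

In a finite MDP of finite diameter, UCRL2 meets the hypothesis with $\kappa=\tO(\mathrm{diam}^2|\calS|^2|\A|)$~\cite[Thm.~2]{jaksch}. With $D=\sqrt{HmT}\le T$, the regret to the best single advisor is $\tO(\sqrt{HmT})$, and the regret to $\mu^*$ also grows as $\sqrt T$. The dependence on $\kappa$ is then linear, where the generic algorithm alone has $\sqrt\kappa$. This loss is necessary already for bandits, where $\kappa=\tO(|\A|)$: worst-case regret $D$ to one arm forces worst-case regret $\Omega(\min\{T,|\A|T/D\})$ to another~\cite{lattimore}.

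\subsection{Lower Bound}

The next theorem shows that the whole trade-off in Thm.~\ref{thm:upper} is tight. It covers randomized algorithms that see the state, know $k$ and $H$, and may take arbitrary primitive actions. We have not optimized the constants.

\begin{theorem}\label{thm:lower}
Let $c_0=2^{-39}$, $m\ge3$, $1\le k\le m$, $2\le H\le c_0T$ and $0<D\le c_0\rho$. There are finite state and action spaces and $m$ advisors such that every algorithm satisfies at least one of the following.
\begin{enumerate}
\item[(i)] In some MDP, one advisor is available everywhere and earns the same reward $\mu$ at every step, and $\E\Delta>D$.
\item[(ii)] In some MDP with a $(k,H)$-certified gain $\mu$, we have $\E\Delta\ge c_0T\eps(D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The agent will have to solve $n$ bandit problems in a row, each with at least $m/2$ arms, before it learns whether the effort was worthwhile.

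\emph{Parameters.} Write $\eps=\eps(D)$ and put
\[
y=\frac{D\eps}{Hm},\qquad n=\lceil y/3\rceil,\qquad\gamma=2^{-18}\eps,\qquad q=\frac{\gamma^2}H,\qquad\alpha=2^{-15}\gamma .
\]
By~\eqref{eq:rates}, $y\le\min\{k,H/\eps\}$, with equality if $\eps<1$. Also $n\le\max\{1,y\}$. It follows that $n\le k$, that $n\le\lceil m/3\rceil\le m/2$, and that $n\gamma\le H/2$.

If $y\ge1$, then $nH/\eps^2\le D/\eps\le c_0T$, because $T\eps\ge\rho\ge D/c_0$. If $y<1$, then $\eps=1$ and $nH/\eps^2=H\le c_0T$. In both cases
\begin{equation}\label{eq:long}
n/q\le T/8 .
\end{equation}

\emph{The MDPs.} There are $m$ actions, and advisor $i$ always takes action $i$. Action $m$ is called safe. A state is a pair $(Q,b)$ with $b\in\{0,1\}$. Either $Q\subseteq\{1,\dots,m-1\}$ and $|Q|<n$, in which case the state has \emph{level} $|Q|+1$, or $Q=\top$, in which case it is \emph{final}. The initial state is $(\emptyset,0)$. Advisor $i$ is available at the final states and wherever $i\notin Q$. Every exit set consists of the states with $b=0$.

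The hidden parameter is a sequence $a=(a_1,\dots,a_n)$ of distinct actions other than $m$. At level $j$ the dynamics are as follows.
\begin{itemize}
\item The safe action pays $\frac12-\alpha$ and leaves the state unchanged.
\item If $b=1$, any other action pays $1$ and sets $b=0$ with probability $1/H$.
\item If $b=0$, any other action pays $0$ and is called a \emph{pull}. A pull of an action other than $a_j$ is \emph{wrong}, and it sets $b=1$ with probability $(1-2\gamma)/H$. A pull of $a_j$ sets $b=1$ with probability $1/H$. Independently, with probability $q$, it replaces $Q$ by $Q\cup\{a_j\}$, or by $\top$ if $j=n$.
\end{itemize}
Final states are absorbing. There every action pays $\frac12$ in the MDP $M_a^+$ and $\frac12-\alpha$ in the MDP $M_a^-$. In $M_a^-$, advisor $m$ earns $\mu^-=\frac12-\alpha$ at every step.

For a step from a non-final state that changes $b$ to $b'$,
\begin{equation}\label{eq:drift}
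\E\big[r+\tfrac H2(b'-b)\big]=
\begin{cases}
\frac12-\alpha&\text{for the safe action,}\\
\frac12-\gamma&\text{for a wrong pull,}\\
\frac12&\text{otherwise.}
\end{cases}
\end{equation}

\emph{A certificate in $M_a^+$.} Take $K=\{a_1,\dots,a_n\}$ and $c_{a_j}=(n-j)\gamma$. On reachable states, $h=(n-j)\gamma$ at level $j$ and $h=(n-1)\gamma$ at the final states. Let $v=h+bH/2$, which lies in $[0,H]$. Define $\lambda_i=v-\gamma$ at those states of $\bar I_i$ where action $i$ is a wrong pull, and $\lambda_i=v$ at the others. Then $\widetilde\lambda_i=v$.

A member that is available and wrong at level $j$ is some $a_{j'}$ with $j'>j$, so $c_{a_{j'}}\le h-\gamma$ and~\eqref{eq:entry} holds. The function $h$ falls by at most $q\gamma$ per step in expectation. With~\eqref{eq:drift} this gives~\eqref{eq:bellman} for $\mu^+=\frac12-q\gamma$; at final states~\eqref{eq:bellman} is immediate. So $\mu^+$ is $(k,H)$-certified.

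\emph{The two regrets.} Draw $a$ uniformly. Let $\Delta^\pm$ be the expected regret to $\mu^\pm$ in $M_a^\pm$, averaged over $a$. The two processes agree until a final state is reached. Among the $T$ steps, let $\nu$ be the number taken from non-final states. Of these, let $N$ be the number of pulls, $N^-$ the number of wrong pulls, and $N'$ the number of non-safe steps with $b=1$.

Since $0\le\E b_T\le(\E N-\E N')/H$, we have $\E N'\le\E N$. Since the level changes at most $n$ times, we have $q\,\E[N-N^-]\le n$. Summing~\eqref{eq:drift} now gives
\begin{align}
\Delta^-&=\gamma\E N^--\alpha\E[N+N']+\tfrac H2\E b_T\ \ge\ (\gamma-2\alpha)\E N^--2\alpha n/q,\label{eq:minus}\\
\Delta^+&=\Delta^-+\alpha\E\nu-q\gamma T.\label{eq:plus}
\end{align}

\emph{Case 1: a final state is reached with probability at most $1/2$.} Then $\E\nu\ge T/2$. By~\eqref{eq:long}, \eqref{eq:minus}, \eqref{eq:plus} and $q\gamma\le\alpha/8$,
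\[
\Delta^+\ge\alpha T\big(\tfrac12-\tfrac14-\tfrac18\big)=2^{-36}\eps T .
\]
So (ii) holds for some $a$.

\emph{Case 2: a final state is reached with probability more than $1/2$.} Put $N_0=\lfloor m/(1440q)\rfloor\ge m/(2880q)$. Fix $j$, and condition on a history up to the moment level $j$ is entered. Then $a_j$ is uniform on $m-j\ge\max\{2,m/2\}$ candidates. Observe the process until the level is left, or $N_0$ pulls have been made at this level, or time $T$ arrives. Let $\mathbb P_i$ be its law when $a_j=i$. Let $\mathbb P_0$ be its law when every pull is treated as wrong. In this stopped process, let $C$ count all pulls and $C_i$ the pulls of $i$.

The laws $\mathbb P_0$ and $\mathbb P_i$ differ only through pulls of $i$. Each such pull contributes relative entropy at most
\[
\frac{(2\gamma/H)^2}{(1/H)(1-1/H)}+\log\frac1{1-q}\le10q .
\]
So $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le10q\,\E_0C_i$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_i$, averaged over the candidates, is at most $\sqrt{10qN_0/m}\le1/12$.

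Let $\phi$ be the conditional probability that level $j$ is left by time $T$. If it is left, the stopped process either leaves it or has $C=N_0$. Under $\mathbb P_0$ it is never left, so $\phi\le\mathbb P_0(C=N_0)+1/12$. The number of wrong pulls under $\mathbb P_i$ is $C-C_i\in[0,N_0]$, and therefore
\[
\frac1{m-j}\sum_i\E_i[C-C_i]\ \ge\ \frac12\E_0C-\frac{N_0}{12}\ \ge\ N_0\Big(\frac\phi2-\frac18\Big).
\]
Now average over the histories that enter level $j$. The level is left with probability more than $1/2$, so it contributes at least $N_0/8$ wrong pulls in expectation. Summing over levels,
\[
\E N^-\ge\frac{mn}{23040\,q}\ge\frac n{7680\,q}.
\]
By~\eqref{eq:minus},
\[
\Delta^-\ge(\gamma-2\cdot7681\,\alpha)\,\E N^-\ge\frac\gamma2\E N^-\ge2^{-16}\frac{Hmn}\gamma=\frac{4Hmn}\eps\ge\frac43D .
\]
So (i) holds for some $a$. \qed
\end{proof}

The gain in (i) is $(1,1)$-certified, so RLTA has regret $\tO(D)$ to it when $D\ge\sqrt{mT}$. The two theorems therefore match, up to logarithmic factors, for all $D$ between $\sqrt{mT}$ and $c_0\rho$. In particular, no algorithm attains the minimax rate for all $k$ and $H$ at once.

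\begin{corollary}\label{cor:minimax}
Let $m\ge3$, $1\le k\le m$ and $2\le H\le c_0T$. The minimax expected regret, over all MDPs, all sets of $m$ advisors and all $(k,H)$-certified gains, is at least $c_0\rho$ and at most $O(\rho\log^5(mT))$.
\end{corollary}
\begin{proof}
Use Thm.~\ref{thm:upper} with $D=\rho$ and $\delta=1/T$. Use Thm.~\ref{thm:lower} with $D=c_0\rho$, noting that $T\eps(c_0\rho)\ge\rho$. \qed
\end{proof}

When $k>H$ the rate has three regimes. It is linear until $T=mH^2$, grows as $T^{2/3}$ until $T=mk^3/H$, and grows as $\sqrt T$ afterwards. The middle regime arises because a span of $H$ leaves room for only about $H/\eps$ priority levels that differ by $\eps$. At coarse accuracy, a larger team makes the problem no harder.

\section{Computational Complexity}

Apart from running the advisors, RLTA uses only the rewards, the exit signals and the sets $U(s)$. Its cost does not depend on $|\calS|$ or $|\A|$. \textsc{Descent} stores $O(m)$ numbers and uses $O(m)$ operations per call. A list containing only \textsc{Descent} already attains the minimax rate in the first two regimes.

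\textsc{Market} solves one transportation problem per episode, with at most $m(2Lm+1)^k$ variables. If the list is restricted to teams of size at most $k_0$, rounded up to a power of two, Thm.~\ref{thm:upper} holds for $k\le k_0$ and these problems have size $(mT)^{O(k_0)}$. So in the $\sqrt T$ regime we have removed the exponential dependence on $k$ from the regret, but not from the computation.

\section{Examples}

\paragraph{Rooms.}
Suppose $\calS$ is divided into $n$ rooms and the agent has $m_0$ policies. A \emph{door} of a room is one of its states that can be reached in a single step from outside, and the doors are known. For each room and each policy, create two advisors that follow the policy until they leave the room. One has the whole room as its domain, and the other has its doors.

Let $\pi$ follow one of the $m_0$ policies in each room. Suppose it is unichain, with average reward $\mu^\pi$ and bias $\lambda$ taking values in $[0,H]$. Let $\xi\le\mu^\pi$ bound the variation of $\lambda$ over the doors of any one room. Take the $2n$ advisors that agree with $\pi$, and put $\lambda_i=\lambda$ and $c_i=\inf_{I_i}\lambda$. Calls end at doors, where $h\ge\lambda-\xi$. So $\mu^\pi-\xi$ is $(2n,H)$-certified, and the regret to $\mu^\pi$ is
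\[
\xi T+\tO\big(n\sqrt{Hm_0T}\big).
\]
If every room has one door, then $\xi=0$. The rooms may be infinite, and other policies may never leave them. Applying RLPA to all assignments of policies to rooms would give $\tO(H\sqrt{m_0^nT})$.

\paragraph{Primitive actions.}
In a finite weakly communicating MDP, create one advisor for each pair $(s,a)$, with domain $\{s\}$ and exit set $\calS$. The optimal bias, if its span is at most $H$, certifies $\mu^*$ with $k=|\calS|$. RLTA then has regret $\tO(|\calS|\sqrt{H|\A|T})$. Algorithms designed for this case save a further factor $\sqrt{|\calS|}$~\cite{boone,zamir}. They use the fact that all calls to an advisor have the same law. By Thm.~\ref{thm:lower}, this saving is impossible for general advisors.

\paragraph{Teams without a certificate.}
The following version of a standard tree construction~\cite{krishnamurthy} shows why we do not compete with the actual average reward of every team.

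\begin{proposition}\label{prop:tree}
For $d\ge1$ and $A\ge2$ there are $dA+1$ advisors and a family of MDPs with the following properties. In each MDP, a team of $d+1$ advisors with disjoint domains induces a unichain policy with average reward $1/2$ and bias span at most $2d$. For $T\le A^d/4$, every algorithm has expected total reward at most $T/4$ in one of the MDPs.
\end{proposition}
\begin{proof}
Starting from the empty word, each of $d$ actions appends one of $A$ letters and pays $0$. The next $d$ steps each pay $1$ if the word equals a hidden word, and $0$ otherwise. Then the process restarts. There is one advisor for each position and letter, and one for the paying steps. The team that spells the hidden word has average reward $1/2$. It returns to the empty word within $2d$ steps from any state, so its span is at most $2d$. An algorithm tries at most $T$ words and learns nothing from a miss except that it missed. So it finds a uniformly random hidden word with probability at most $T/A^d\le1/4$. \qed
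\end{proof}

\section{Related Work}

The closest work is RLPA~\cite{azar}, which followed earlier methods for choosing one expert in a reactive environment~\cite{farias,talvitie}. We take from it the principle that only the benchmark needs a bounded span, because any other advisor can be judged by what it has delivered. Methods that improve on several input policies by learning their value functions~\cite{cheng,hussing} work with episodes and rely on function approximation over states. Fruit and Lazaric~\cite{fruit} bound the regret to the best policy over options. Their benchmark is stronger than ours, but their bound grows with the number of states where options start and end, and all options must terminate. Composing controllers through guarantees that hold on a whole domain is an established idea in robotics~\cite{burridge} and in hierarchical planning~\cite{jothimurugan}. To our knowledge, the minimax regret for such a benchmark had not been determined.

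One-step advisors on the cells of a partition give a form of state aggregation, or of robust MDP. For aggregated histories on a single trajectory, Dong, Van Roy and Zhou~\cite{dong} obtain regret of order $T^{4/5}$ plus a distortion term, and note that $T^{2/3}$ is possible when $T$ is known. For episodic robust MDPs, Tian et al.~\cite{tian} obtain $T^{2/3}$ and Appel and Kosoy~\cite{appel} obtain $\sqrt T$. These bounds concern single actions on disjoint cells and depend polynomially on the number of cells. Overlapping domains can divide the state space into exponentially many cells.

Several of our tools have precedents. Selling control to the highest bidder, with the profit~\eqref{eq:profit}, goes back to Baum~\cite{baum}. Appel and Kosoy~\cite{appel} bound the wealth of bettors to obtain an estimator for robust models. \textsc{Descent} resembles delayed Q-learning~\cite{strehl} and the lifting algorithm for energy games~\cite{brim}. Our clearing prices are a centerpoint in tropical geometry~\cite{gartner}, and tropical medians are linked to transportation problems in~\cite{comaneci}. Chen, Li and Yannakakis~\cite{chen} query a similar balanced point to find fixed points of $\ell_\infty$ contractions with few queries. Our lower bound combines the two-state gadget of~\cite{jaksch}, the retirement of the best arm used for sleeping bandits in~\cite{kleinberg}, and the trade-off argument of~\cite{lattimore}.

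\section{Future Work and Conclusion}

The main open question is computational. We do not know whether the rate $\sqrt{HmkT}$ can be attained in time polynomial in $m$, $k$ and $T$. It would also be useful to have the optimal regret for a given arrangement of domains, since our lower bound chooses the domains adversarially and the tabular case is easier. Finally, our results are purely theoretical, and we have not tried to reduce the logarithmic factors.

We have determined, up to logarithmic factors, the minimax regret of learning to combine advisors on a single trajectory, together with the optimal trade-off against the regret to a safe advisor. The independence of the state and action spaces that makes policy advice attractive extends from selecting one policy to combining $k$ of them, and the long-run price is a factor $\sqrt k$.

\end{document}
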